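# TWO LOCAL PROBES ARE NECESSARY AND SUFFICIENT FOR GLOBALLY STABLE GENERALIZED NASH EQUILIBRIUM DYNAMICS ON COMPACT CONVEX STATE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The penalty method of Facchinei and Kanzow for the generalized Nash equilibrium problem (GNEP) presupposes an inner algorithm that converges from every starting point. We determine how much information a stable version of such an algorithm needs. We consider autonomous continuous-time methods whose state lies in a compact convex set of any dimension and which see the problem only in small balls around finitely many points, called probes.

One probe is not enough. We construct seven two-player games, each with four variables and the identity as Jaco-Hessian, six of which have a unique solution. Every one-probe method defined on these games, smooth or not, fails on one of the six to converge uniformly with respect to the initial state.

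Two probes are enough, if computation on the local data is unrestricted. We construct a single penalty method that converges to a solution from every initial state for all player-convex GNEPs on a given box that satisfy a constraint qualification. It is globally asymptotically stable whenever the solution is unique.

**Key Words:** Generalized Nash equilibrium problem, Exact penalty function, Global stability, Local information, Framed cobordism.

## 1 Introduction

We study the Generalized Nash Equilibrium Problem (GNEP) with $N$ players. Player $\nu$ controls $x^\nu\in\mathbb R^{n_\nu}$, the joint strategy is $\mathbf x=(x^\nu,\mathbf x^{-\nu})\in\mathbb R^n$, and the player's problem is

$$\min_{x^\nu}\ \theta_\nu(x^\nu,\mathbf x^{-\nu})\quad\text{s.t.}\quad x^\nu\in B_\nu,\quad g^\nu(x^\nu,\mathbf x^{-\nu})\le0. \tag{1}$$

Here $B:=B_1\times\dots\times B_N$ is a compact box. The *data* $\theta_\nu$ and $g_i^\nu$ are continuously differentiable on $\mathbb R^n$ and convex in $x^\nu$. A solution is a point that solves all the problems (1) simultaneously. The Jacobian of $F:=(\nabla_{x^\nu}\theta_\nu)_{\nu=1}^N$ is called the Jaco-Hessian.

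Facchinei and Kanzow [6] replace (1) by the Nash problem with objective functions

$$\theta_\nu(\mathbf x)+\rho_\nu v_\nu(\mathbf x),\qquad v_\nu(\mathbf x):=\|\max\{0,g^\nu(\mathbf x)\}\|_\gamma,\qquad 1<\gamma<\infty, \tag{2}$$

and show how to find adequate penalty parameters. Besides a constraint qualification, their analysis has two hypotheses. The iterates must be bounded. There must also be an iteration for (2) whose limit points are solutions, whatever the starting point [6, Assumption 2.1]. They suggest, in addition, that positive definiteness of the Jaco-Hessian may separate easy problems from hard ones. Later penalty, multiplier and interior-point theories [2, 5, 7, 12] either leave the solution of Nash subproblems to another method or impose further structure on the game.

In convex optimization the corresponding inner algorithm is routine. One inspects the data near the current point, perhaps updates some multipliers or a momentum term, and proves convergence from all initial values with a merit function. We ask whether anything of this kind exists for general GNEPs, at least when the solution is unique.

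Path-following methods [11, 23, 26] do not answer this question, since they must be started in special states, namely on the path. The known impossibility theorems do not answer it either.

- Saari and Simon [21] show that a price mechanism needs essentially the whole Jacobian. Saari [20] rules out discrete iterations based on finitely many derivatives.
- Hart and Mas-Colell [8] rule out dynamics in which players ignore each other's objectives. Auxiliary variables can remove the local instability behind their result [22].
- Milionis et al. [16] and, with auxiliary variables, Soleymani et al. [24] obtain obstructions from the topology of the solution set. These disappear when the solution is unique.

For finite games, the cost of evaluating convergent dynamics is studied in [3, 25]. There the data near one point determine the whole game, so locality is no restriction.

We answer the question for autonomous continuous-time methods on compact convex state spaces. Theorem 2.3 shows that a method which sees the data near one point cannot be globally stable on all uniquely solvable problems. This holds whatever derivatives and auxiliary variables it uses, and even if the Jaco-Hessian is the identity. Theorem 3.3 shows that seeing the data near two points suffices, under constraint qualifications of the type used in [6]. The second theorem concerns information and makes no claim of efficiency.

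Several ingredients are borrowed. Lemma 2.5 refines a classical homotopy argument for stable vector fields, see [13, 14]. The invariant in the lower bound is Pontryagin's [18], and the way we use it was suggested by the three-arm exchange argument of Levin and Wen [15] for lattice fermions. Drawing a fixed point problem in the plane follows Hirsch, Papadimitriou and Vavasis [10] and Chen and Deng [4].

Norms without a subscript are Euclidean. For a closed convex set $Z$, we write $\Pi_Z$ for the projection and $N_Z$ for the normal cone. A trajectory is *complete* if it is defined for all $t\in\mathbb R$.

## 2 Methods with One Probe

We first specify the methods under consideration.

**Definition 2.1** A *method with $k$ probes and radius $r>0$* for a class of GNEPs consists of

(a) a compact convex set $Z\subseteq\mathbb R^d$ and continuous maps $p_1,\dots,p_k:Z\to\mathbb R^n$, the probes, all independent of the problem;

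(b) for each problem $G$ of the class, an upper semicontinuous map $V_G:Z\rightrightarrows\mathbb R^d$ with nonempty compact convex values.

We require that $V_G(z)=V_{G'}(z)$ whenever the data of $G$ and $G'$ coincide on the open balls of radius $r$ around $p_1(z),\dots,p_k(z)$. The *trajectories* are the locally absolutely continuous solutions of

$$\dot z\in V_G(z)-N_Z(z),\qquad z(t)\in Z. \tag{3}$$

The state may contain bounded multipliers, penalty and smoothing parameters, velocities or matrix estimates. The right-hand side may use all derivatives of all players' data, and it need not depend continuously on them. Since it is set-valued, subgradient dynamics for (2) and convexified switching rules are included.

**Definition 2.2** A method is *globally stable* on a problem with unique solution $\bar{\mathbf x}$ if for every $\varepsilon>0$ there is a time $t_\varepsilon$ such that every trajectory on $[0,\infty)$ satisfies $\|p_j(z(t))-\bar{\mathbf x}\|\le\varepsilon$ for all $t\ge t_\varepsilon$ and all $j$.

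No rate is prescribed, $t_\varepsilon$ may depend on the problem, and the auxiliary variables need not converge. By compactness, a Lipschitz method has this property if it has a globally asymptotically stable rest point whose probes equal $\bar{\mathbf x}$.

**Theorem 2.3** *There are a number $r_0>0$ and seven smooth GNEPs with the following properties.*

(a) *Each has two players with two variables each, and its Jaco-Hessian is the identity. At every $\mathbf x\in B$, each player's problem satisfies Slater's condition. Six of the GNEPs have a unique solution.*

(b) *Take any method with one probe $p$ and radius $r_0$ for these seven problems. For one of the six, with solution $\bar{\mathbf x}$, the method has a complete trajectory with*

$$\|p(z(0))-\bar{\mathbf x}\|\ge r_0 .$$

*In particular, the method is not globally stable on that problem.*

The last assertion follows by starting at $z(-t)$: after the arbitrarily long time $t$, the error is at least $r_0$.

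The theorem also excludes the usual type of convergence proof. Suppose a Lipschitz method has a rest point $\bar z$ with $p(\bar z)=\bar{\mathbf x}$, and some continuous merit function decreases strictly along all other trajectories. Then every complete trajectory tends to $\bar z$ in both time directions, and hence is constant. Thus no one-probe method has such merit functions for all six problems, even if they are allowed to depend on the unknown solution.

### 2.1 The seven problems

**Example 2.4** In the plane let $a_i:=(0,i-2)$ for $i=1,2,3$, and let $b_1:=(-1,0)$ and $b_2:=(1,0)$. Choose a smooth $\Psi:\mathbb R^2\to\mathbb R^2$ such that $\Psi-\mathrm{id}$ is bounded and the zeros of $\Psi$ are exactly these five points, with $\det D\Psi(a_i)>0$ and $\det D\Psi(b_j)<0$. To obtain it, start from $(\psi(y_1),y_2)$, where $\psi$ has five simple zeros and $\psi(t)=t$ for large $|t|$. Then move the zeros by a compactly supported diffeomorphism.

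Let $C_{ij}$ be a thin compact convex neighborhood of the segment $[a_i,b_j]$, such that

$$C_{k1}\cap C_{l2}=\emptyset\qquad(k\ne l).$$

The only zeros in $C_{ij}$ are $a_i$ and $b_j$, so $\Psi$ has winding number zero along $\partial C_{ij}$. It therefore has a smooth complex logarithm near $\partial C_{ij}$. Extending the logarithm inward gives a smooth map $\Psi_{ij}$ that equals $\Psi$ outside $C_{ij}$ and has no zero in $C_{ij}$.

For $k\neq l$, let $\Psi^{kl}$ equal $\Psi_{k1}$ on $C_{k1}$, $\Psi_{l2}$ on $C_{l2}$, and $\Psi$ elsewhere. Its only zero is the nondegenerate zero $a_i$ with $\{i,k,l\}=\{1,2,3\}$.

The seven maps $f^0:=\mathrm{id}-\Psi$ and $f^{kl}:=\mathrm{id}-\Psi^{kl}$ are bounded. After scaling and translating the plane, we may assume that they take values in $[1/4,3/4]^2$. To each such map $f$ we associate the game

$$\begin{array}{ll|ll}\min_{x^1}&\frac12\|x^1\|^2&\min_{x^2}&\frac12\|x^2\|^2\\ \text{s.t.}&x^1\in[0,1]^2,\ \ f(x^2)-x^1\le0,\quad&\text{s.t.}&x^2\in[0,2]^2,\ \ x^1-x^2\le0.\end{array}$$

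The best responses are $x^1=f(x^2)$ and $x^2=x^1$, so the solutions are the pairs $(y,y)$ with $f(y)=y$. The points $(1,1)$ and $(2,2)$ are Slater points of the two players. This proves Theorem 2.3(a).

Finally, choose $r_0>0$ so small that the sets

$$O_{ij}:=\{y:\operatorname{dist}(y,C_{ij})<3r_0\}$$

still satisfy $O_{k1}\cap O_{l2}=\emptyset$ for $k\ne l$. $\Diamond$

### 2.2 The obstruction

We call a continuous map $V:\mathbb R^d\to\mathbb R^d$, or a family of such maps, *admissible* if $V(z)+z$ is uniformly bounded. For an admissible Lipschitz field $V$, let $I(V)$ be the union of the bounded complete trajectories of $\dot z=V(z)$. This set contains all zeros and periodic orbits.

**Lemma 2.5** *Let $V,V'$ be admissible Lipschitz fields that agree on an open set $O\supseteq I(V)\cup I(V')$. Then there is an admissible homotopy from $V$ to $V'$ that is constant on a neighborhood of $I(V)$ and has no zeros other than those of $V$.*

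**Proof.** Clearly $I(V)=I(V')=:I$. Let $\varphi_t,\varphi'_t$ be the flows, let $M$ bound $\|V(z)+z\|$ and $\|V'(z)+z\|$, and let $E$ be an open ball around $0$ of radius greater than $M$. Then $E$ is forward invariant for both flows, and the compact sets $\varphi_t(\bar E)$ and $\varphi'_t(\bar E)$ decrease to $I$.

Hence, for large $t_0$, the set $Q:=\varphi_{t_0}(E)$ is an open forward invariant neighborhood of $I$ inside $O$. The two flows agree on $Q$ for positive times. Choose $t_1$ with $\varphi_{t_1}(E)\cup\varphi'_{t_1}(E)\subseteq Q$. Choose a continuous $\chi:\mathbb R^d\to[0,1]$ that vanishes near $I$ and equals $1$ outside a compact subset of $Q$.

Let $(a,b)$ run along the path $(0,0)\to(t_1,0)\to(t_1,t_1)\to(0,t_1)\to(0,0)$, and put

$$K_{a,b}(z):=\frac{\varphi'_{\chi(z)b}\big(\varphi_{\chi(z)a}(z)\big)-z}{1-e^{-\chi(z)(a+b)}}.$$

On $Q$ this equals $(\varphi_t(z)-z)/(1-e^{-t})$ with $t=\chi(z)(a+b)$. Thus $K$ extends continuously, with value $V$ at the start of the path, $V'$ at its end, and $V(z)$ wherever $\chi(z)=0$. Variation of constants gives $\|K_{a,b}(z)+z\|\le M$. So the homotopy is admissible, and its zeros lie in $E$.

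Suppose that $K_{a,b}(z)=0$ with $\chi(z)>0$. If $z\in Q$, or $a=0$, or $b=0$, then $z$ is a stationary or periodic point of one of the flows. This gives $z\in I$, which is impossible. In the remaining case $\chi(z)=1$, $z\notin Q$, and $a=t_1$ or $b=t_1$. But then $z=\varphi'_b(\varphi_a(z))\in Q$, again a contradiction. □

We next recall the topological invariant. Let $d\ge3$, and identify $\mathbb R^d\times S^1$, once and for all, with an open subset of $\mathbb R^{d+1}$. Let $H:\mathbb R^d\times S^1\to\mathbb R^d$ be an admissible loop of fields that is smooth near its zero set $L$ and has $0$ as a regular value. Then $L$ is a finite union of circles.

At each point of $L$, take the normal vectors that $DH$ maps to the standard basis. Complete them to a positively oriented basis by a unit tangent vector. This defines a frame map $\Gamma:L\to GL^+(d+1)$. Since $\pi_1(GL^+(d+1))=\mathbb Z/2$, we may set

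$$\kappa(H):=\sum_{\text{circles }C\subseteq L}\big(1+[\Gamma|_C]\big)\in\mathbb Z/2. \tag{4}$$

Pontryagin [18, Chapter IV] proved that (4) is invariant under framed cobordism. The straight-line homotopy between two admissible loops has a compact zero set, and therefore yields a framed cobordism after smoothing [17, §7]. Consequently,

$$\kappa(H)\ \text{has the same value for all such loops }H. \tag{5}$$

**Proposition 2.6** *Let $d\ge3$ and let $y:\mathbb R^d\to\mathbb R^2$ be continuous. Assign admissible Lipschitz fields $U$ to $f^0$ and $V^{kl}$ to $f^{kl}$. Suppose that two of these fields agree at $z$ whenever their maps agree on the open disk of radius $2r_0$ around $y(z)$. Then there are distinct $i,k,l$ and a point $z\in I(V^{kl})$ with $\|y(z)-a_i\|\ge r_0$.*

**Proof.** Assume the contrary. Throughout, $\{i,k,l\}=\{1,2,3\}$. Define the open sets

$$\Omega_{kj}:=y^{-1}(O_{kj}),\qquad \Omega_k^+:=\Omega_{k1}\cap\Omega_{k2},\qquad \Omega_j^-:=\Omega_{1j}\cap\Omega_{2j}\cap\Omega_{3j}.$$

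Since $\Omega_{k1}\cap\Omega_{l2}=\emptyset$, the five sets $\Omega^+_k,\Omega^-_j$ are pairwise disjoint. The set $\Omega_{kj}$ contains $\Omega_k^+$ and $\Omega_j^-$ and misses the other three. Our assumption gives

$$I(V^{kl})\subseteq\Omega_i^+. \tag{6}$$

*Step 1: consequences of locality.* The field $V^{kl}$ differs from $U$ only on the union of two closed subsets of $\mathbb R^d$, one inside $\Omega_{k1}$ and one inside $\Omega_{l2}$. Its restriction to $\Omega_{k1}$ does not depend on $l$, and we call it $V_{k1}$. Similarly, its restriction $V_{l2}$ to $\Omega_{l2}$ does not depend on $k$. By (6), the six fields $V_{kj}$ have no zeros.

On $\Omega_i^+$ we have $U=V^{kl}=V^{lk}$. Lemma 2.5 therefore provides a homotopy $K^i$ between $V^{kl}$ and $V^{lk}$.

All zeros of $U$ lie in the five sets $\Omega_k^+,\Omega_j^-$. To see this, let $U(z)=0$. If $z\notin\Omega_{k1}\cup\Omega_{l2}$ for some $k\neq l$, then $V^{kl}(z)=0$ and $z\in\Omega_i^+$. Otherwise, $z$ belongs to exactly one of $\Omega_{k1},\Omega_{l2}$ for every $k\ne l$. Since there are three indices, this forces $z\in\Omega_1^-$ or $z\in\Omega_2^-$.

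*Step 2: making the zeros regular.* By Sard's theorem, we can perturb $U$ in an arbitrarily small neighborhood of its compact zero set so that the new field $\tilde U$ has finitely many zeros, near which it is smooth and nonsingular. We support the perturbation in a compact subset of the five sets. We also require its part $u_i$ in $\Omega_i^+$ to be supported where $K^i$ is constant.

Give each zero the sign of $\det(-D\tilde U)$. The signs in $\Omega_i^+$ add up to the degree of $-V^{kl}$, which is $1$ by admissibility.

*Step 3: one homotopy for each edge.* For each edge $e=(k,j)$, join $\tilde U$ to $V_e$ on $\Omega_e$ by a straight-line homotopy, parametrized so that it is constant near both ends. It changes the field only on a subset of $\Omega_e$ that is closed in $\mathbb R^d$, and its zero set is a compact subset of $\Omega_e\times[0,1)$. Perturb it near this zero set, away from the ends, to make it smooth and regular there. Call the result $H_e$. It stays fixed for the rest of the proof.

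The zero set of $H_e$ consists of circles and arcs. The arcs pair the zeros of $\tilde U$ in $\Omega_k^+\cup\Omega_j^-$, and the two ends of an arc have opposite signs [17, §5]. We obtain a bijection $m_e$ from the positive to the negative zeros in $\Omega_k^+\cup\Omega_j^-$. In particular, the signs in $\Omega_j^-$ add up to $-1$.

Choose a positive zero $\alpha_k$ in each $\Omega_k^+$ and a negative zero $\beta_j$ in each $\Omega_j^-$. Within each of the five sets, fix a bijection from the remaining positive zeros to the remaining negative ones. Together with $\alpha_k\mapsto\beta_j$, these define a reference bijection $m_e^0$. Let $\epsilon_e\in\mathbb Z/2$ be the parity of the permutation $(m_e^0)^{-1}m_e$.

*Step 4: two loops.* Fix $k\ne l$ and write $S^1=\mathbb R/3\mathbb Z$. We define two admissible loops $H$ and $H'$.

- On $[0,1]$, both run $H_{k1}$ and $H_{l2}$ simultaneously. This leads from $\tilde U$ to $V^{kl}+u_i$.
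- On $[1,2]$, the loop $H$ is constant, while $H'$ follows $K^i+u_i$ to $V^{lk}+u_i$.
- On $[2,3]$, the loop $H$ runs $H_{k1}$ and $H_{l2}$ backward, while $H'$ runs $H_{l1}$ and $H_{k2}$ backward.

For each zero of $\tilde U$, the frame $\Gamma$ at loop parameter $0$ is the same in all these loops. Fix a path in $GL^+(d+1)$ from this frame to the identity. The frames along any arc of an edge homotopy can then be closed up to a class in $\mathbb Z/2$. The class of a circle made of such arcs is the sum of the classes of its arcs.

Consider $H_e$, run backward on $[2,3]$. Let $\omega_e\in\mathbb Z/2$ be the sum of the classes of its arcs and of the contributions of its circles to (4). This number depends only on $e$.

We now compare $\kappa(H)$ with $\kappa(H')$. The zeros in $\Omega_i^+$ give the same framed circles in both loops. The circles and arc classes over $[0,1]$ also agree. It remains to count the circles made of arcs. Put $m:=m_{k1}\cup m_{l2}$ and $m':=m_{l1}\cup m_{k2}$. These circles correspond to the cycles of the identity permutation $m^{-1}m$ for $H$, and to the cycles of $(m')^{-1}m$ for $H'$.

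Modulo $2$, the two cycle counts differ by the parity of $(m')^{-1}m$. The corresponding reference bijections differ by the transposition of $\alpha_k$ and $\alpha_l$. Hence this parity is

$$1+\epsilon_{k1}+\epsilon_{l2}+\epsilon_{l1}+\epsilon_{k2}.$$

With $\tau_k:=\omega_{k1}+\omega_{k2}+\epsilon_{k1}+\epsilon_{k2}$, we conclude from (5) that

$$0=\kappa(H)+\kappa(H')=1+\tau_k+\tau_l\qquad\text{for all }k\ne l.$$

Thus $\tau_1,\tau_2,\tau_3$ are three distinct elements of $\mathbb Z/2$, which is absurd. □

**Proof of Theorem 2.3(b).** By enlarging the ambient space of $Z$, we may assume $d\ge3$. Let $M$ bound the values of the seven maps $V_G$. For $\delta>0$, choose finitely many points $z_j\in Z$ and a Lipschitz partition of unity $\lambda_j$ on $Z$, with $\lambda_j$ supported within distance $\delta$ of $z_j$. Let $\xi_{G,j}$ be the element of least norm in $V_G(z_j)$, and put

$$V_G^\delta(z):=\sum_j\lambda_j(\Pi_Zz)\,\xi_{G,j}-\frac{z-\Pi_Zz}{\delta}.$$

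The fields $\delta V_G^\delta$ are admissible and Lipschitz. Let $y(z)$ be the second player's component of $p(\Pi_Zz)$. Since $p$ is uniformly continuous, these fields satisfy the hypothesis of Proposition 2.6 for all small $\delta$.

Hence, along a sequence $\delta\downarrow0$ and for one fixed problem $G$ among the six, $V_G^\delta$ has a bounded complete trajectory $z^\delta$ with $\|y(z^\delta(0))-a_i\|\ge r_0$. Here $(a_i,a_i)$ is the solution of $G$.

Outside $Z$, the distance $D(t)$ from $z^\delta(t)$ to $Z$ satisfies $\dot D\le M-D/\delta$. Since $D$ is bounded on $\mathbb R$, we get $D\le M\delta$. Therefore $(z^\delta-\Pi_Zz^\delta)/\delta$ is an element of $N_Z(\Pi_Zz^\delta)$ of norm at most $M$, and $\|\dot z^\delta\|\le2M$.

A subsequence converges locally uniformly to a curve $z:\mathbb R\to Z$. Both $V_G$ and the normal cone truncated at norm $M$ are upper semicontinuous with compact convex values. By the convergence theorem for approximate solutions of differential inclusions [1, Section 1.4], $z$ solves (3). Finally, $\|p(z(0))-\bar{\mathbf x}\|\ge\|y(z(0))-a_i\|\ge r_0$. □

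**Remark 2.7** The proof uses only that the solutions are the pairs $(y,y)$ with $f(y)=y$, and that the data near $\mathbf x$ are determined by $f$ near $x^2$. Part (b) therefore also holds for the ordinary Nash problems with $\theta_1=\|x^1-f(x^2)\|^2$ and $\theta_2=\|x^2-x^1\|^2$. □

## 3 A Penalty Method with Two Probes

For an infeasible $\mathbf x\in B$, put

$$s(\mathbf x):=\max_{\nu:\ v_\nu(\mathbf x)>0}\operatorname{dist}\big(0,\ \nabla_{x^\nu}v_\nu(\mathbf x)+N_{B_\nu}(x^\nu)\big).$$

The gradients exist because $1<\gamma<\infty$.

**Assumption 3.1** The function $s$ is bounded away from zero on the infeasible points of $B$.

**Remark 3.2** Each of the following conditions implies Assumption 3.1. They are the conditions of [6], taken relative to the box.

(a) *The condition CQ$_\gamma$.* For every $\mathbf x\in B$ and every $\nu$, no limit of gradients $\nabla_{x^\nu}v_\nu(\mathbf x^k)$ with $\mathbf x^k\to\mathbf x$ and $v_\nu(\mathbf x^k)>0$ lies in $-N_{B_\nu}(x^\nu)$. The implication follows by compactness.

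(b) *Each player has a Slater point $\hat x^\nu\in B_\nu$ at every $\mathbf x\in B$.* By compactness, we can achieve $g^\nu_i(\hat x^\nu,\mathbf x^{-\nu})\le-\delta$ with a uniform $\delta>0$. If $v_\nu(\mathbf x)>0$, then $\nabla_{x^\nu}v_\nu$ is a nonnegative combination of gradients of violated constraints, with coefficient sum at least $1$. Convexity gives $(\nabla_{x^\nu}v_\nu+u)^T(x^\nu-\hat x^\nu)\ge\delta$ for all $u\in N_{B_\nu}(x^\nu)$.

(c) *All players share one convex constraint map $g$, which either has a Slater point in $B$, or is affine and has a feasible point in $B$.* Let $v$ be the common violation and $\hat{\mathbf x}$ the nearest feasible point. The error bounds of Robinson and Hoffman, see [19], give $v(\mathbf x)\ge\delta\|\mathbf x-\hat{\mathbf x}\|$ on $B$ for some $\delta>0$. Convexity gives $(\nabla v+u)^T(\mathbf x-\hat{\mathbf x})\ge v(\mathbf x)$ for all $u\in N_B(\mathbf x)$. Hence $s\ge\delta/\sqrt N$. □

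**Theorem 3.3** *Fix the box $B$ and a radius $r>0$. For the class of all GNEPs (1) satisfying Assumption 3.1, there is a method with two probes, radius $r$, state dimension $n+2$ and single-valued Lipschitz fields, such that:*

(a) *every trajectory converges to a rest point at which both probes equal the same solution of the GNEP;*

(b) *if the solution is unique, there is exactly one rest point, and it is globally asymptotically stable.*

The method needs no monotonicity, no regularity of solutions and no prior knowledge of a penalty parameter. By Remark 3.2(b), the class contains the games of Example 2.4 when $B$ is their box. For that class and $r\le r_0$, two is therefore exactly the number of probes needed for global stability.

The construction has three stages. We turn the GNEP into a fixed point problem, then into an integer flow on a fixed graph, and finally into a planar vector field. The second probe is needed where two edges of the drawn graph cross.

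Assume $0\in B$ and put $h:=r/6$. Fix a cube $D$ containing $B$ in its interior, and a triangulation of $D$ with simplices of diameter at most $h$. Order its vertices and its simplices.

**Lemma 3.4** *Under Assumption 3.1 there is a continuous map $\Phi:D\to\mathbb R^n$ that equals the identity on $\partial D$ and whose zeros are solutions of the GNEP. The value $\Phi(\mathbf x)$ depends only on the data and their first derivatives within distance $2h$ of $\Pi_B\mathbf x$.*

**Proof.** For a vertex $a$, let $\rho_a$ be one plus the supremum of $\|F\|/s$ over the infeasible points of $B$ in the closed star of $a$, where $\sup\emptyset:=0$. Let $\rho(\cdot)$ be the piecewise affine interpolant of these values. Then

$$\rho(\mathbf x)s(\mathbf x)>\|F(\mathbf x)\|\qquad\text{for all infeasible }\mathbf x\in B. \tag{7}$$

For $\mathbf x\in B$, let $T_\nu(\mathbf x)$ be the minimizer over $u\in B_\nu$ of

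$$\nabla_{x^\nu}\theta_\nu(\mathbf x)^Tu+\rho(\mathbf x)\big\|\max\{0,g^\nu(\mathbf x)+\nabla_{x^\nu}g^\nu(\mathbf x)^T(u-x^\nu)\}\big\|_\gamma+\|u-x^\nu\|^2 .$$

The map $T=(T_\nu):B\to B$ is continuous. At a fixed point $\mathbf x$, the optimality conditions show that each $x^\nu$ minimizes the convex function (2) over $B_\nu$, with $\rho_\nu$ equal to the number $\rho(\mathbf x)$.

We now argue as in [6]. If $\mathbf x$ were infeasible, the player attaining $s(\mathbf x)$ would give $\rho(\mathbf x)s(\mathbf x)\le\|F(\mathbf x)\|$, contrary to (7). So $\mathbf x$ is feasible, and hence solves the GNEP.

Take a fixed continuous $\chi:D\to[0,1]$ with $\chi=1$ on $B$ and $\chi=0$ on $\partial D$, and put

$$\Phi(\mathbf x):=\mathbf x-\chi(\mathbf x)T(\Pi_B\mathbf x).$$

Since $B$ is convex and contains $0$, every zero of $\Phi$ lies in $B$ and is a fixed point of $T$. □

Consider the graph whose nodes are the $n$-simplices $\sigma$ and one extra node $o$. Two simplices are adjacent if they share a facet. A simplex is adjacent to $o$ if it has a facet in $\partial D$. A *flow* assigns integers $w(\sigma,\sigma')=-w(\sigma',\sigma)$ to the edges, and its *charges* are $q(\sigma):=\sum_{\sigma'}w(\sigma,\sigma')$. Let $\mathbf x_\sigma$ be the projection onto $B$ of the barycenter of $\sigma$.

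**Lemma 3.5** *To each problem satisfying Assumption 3.1 one can assign a flow such that:*

(a) *$q(o)=-1$, and the weights at $o$ do not depend on the problem;*

(b) *every simplex with nonzero charge contains a zero of $\Phi$;*

(c) *if $\Phi$ has exactly one zero, then one simplex has charge $1$ and all others have charge $0$;*

(d) *the weights at $\sigma$ depend only on the data and their first derivatives within distance $4h$ of $\mathbf x_\sigma$.*

**Proof.** Fix an integer singular $(n-1)$-cocycle $c$ on $\mathbb R^n\setminus\{0\}$ that has value $1$ on the positively oriented boundary of $D$. The vertex order lets us regard oriented simplices as singular chains.

Give each facet $\tau$ of $\sigma$ the boundary orientation. Assign it the value $c(\Phi\circ\tau)$ if $\Phi$ has no zero on $\tau$, and the value $0$ otherwise. This defines $w(\sigma,\sigma')$. For $\sigma'=o$, we sum over the facets of $\sigma$ in $\partial D$.

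Since $\Phi$ is the identity on $\partial D$, (a) holds, and the charges of the simplices add up to $1$. If $\Phi$ has no zero in $\sigma$, then $q(\sigma)=c(\partial(\Phi\circ\sigma))=0$, which is (b).

Now consider any zero $\bar{\mathbf x}$ with no other zero within distance $h$. The simplices containing $\bar{\mathbf x}$ form a connected subgraph, and the subgraphs of different such zeros are disjoint. Modify the flow along a fixed spanning tree of this subgraph, so that its total charge sits on its first simplex. This preserves (a) and (b), and it gives (c).

The resulting weights at $\sigma$ depend only on $\Phi$ within distance $2h$ of the barycenter of $\sigma$. Since $\Pi_B$ is nonexpansive, (d) follows from Lemma 3.4. □

We now draw the graph in the plane, which we identify with $\mathbb C$. Place $o$ at $\zeta_o:=0$ and the other nodes at distinct points $\zeta_\sigma$ of the unit circle, and draw the edges as segments. Placing the nodes one at a time, we can ensure that no edge passes through a third node and no three edges meet away from the nodes.

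Surround each node by a closed disk $D_\sigma$ of small radius $\eta$. Thicken each edge $e$ to a much thinner rectangle, and let $S_e$ be this rectangle with the interiors of its two end disks removed. If the disks and rectangles are small enough, then:

- the disks are disjoint, and a strip $S_e$ meets only its end disks;
- no point belongs to three of the sets $D_\sigma,S_e$;
- for $\sigma\ne o$, the ray $\{t\zeta_\sigma:t\ge1\}$ meets none of these sets except $D_\sigma$.

The drawing does not depend on the problem.

**Lemma 3.6** *To every flow with $q(o)=-1$ one can assign a Lipschitz field $W$ on $\mathbb C$ such that:*

(a) *$W(\zeta)=-\zeta$ outside the disks and strips, and $|W(\zeta)|\le2$ for $|\zeta|\le2$. On $D_\sigma$, the field depends only on the weights at $\sigma$. At other points it depends only on the weights of the strips containing the point.*

(b) *The zeros of $W$ are the points $\zeta_\sigma$ with $\sigma\ne o$ and $q(\sigma)\ne0$. If $q(\sigma)=1$, then $W(\zeta)=\zeta_\sigma-\zeta$ near $\zeta_\sigma$.*

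(c) *Every trajectory of $W$ converges to a zero.*

**Proof.** Orient each edge $e=(\sigma,\sigma')$ arbitrarily. Let $\ell_e$ increase affinely from $0$ to $1$ across $S_e$, counterclockwise as seen from $\zeta_\sigma$. Put $u_e:=\exp(2\pi\mathrm i\,\ell_e)$ on $S_e$ and $u_e:=1$ elsewhere. Outside the interiors of the disks, $u_e$ is Lipschitz, and there we define

$$W(\zeta):=-\zeta\prod_{e=(\sigma,\sigma')}u_e(\zeta)^{w(\sigma,\sigma')}.$$

This field has no zeros. Its winding number along $\partial D_\sigma$ is $q(\sigma)$ for $\sigma\ne o$. Along $\partial D_o$ it is $1+q(o)=0$, so we can extend $W$ to $D_o$ as a Lipschitz field of constant modulus.

For $\sigma\ne o$, write $q=q(\sigma)$ and use the coordinates $\zeta=\zeta_\sigma(1+\eta\varrho e^{\mathrm i\vartheta})$, $0\le\varrho\le1$, on $D_\sigma$. On the boundary, $W=-\zeta_\sigma|\zeta|e^{\mathrm i\alpha(\vartheta)}$ with $\alpha(0)=0$ and $\alpha(2\pi)=2\pi q$. Put $\beta:=\max\{0,2\varrho-1\}$. Let $\mu:=\eta\varrho$ if $q\ne0$, and $\mu:=1$ if $q=0$. Inside the disk define

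$$W(\zeta):=-\zeta_\sigma\big(\beta|\zeta|+(1-\beta)\mu\big)\exp\!\big(\mathrm i[\beta\alpha(\vartheta)+(1-\beta)q\vartheta]\big).$$

This is a Lipschitz extension, and (a) and (b) hold. For $\vartheta=0$ the field points straight toward $\zeta_\sigma$. Thus each zero $\zeta_\sigma$ is the end of the trajectory $\{t\zeta_\sigma:t>1\}$, which comes from infinity.

To prove (c), take a trajectory that is neither a zero nor one of these finitely many rays. It is bounded in forward time and never meets the rays. Suppose that one of its limit points is not a zero, and take a short transversal segment through that point. The segment meets the rays in finitely many points.

By Poincaré–Bendixson theory [9, Chapter VII], the trajectory crosses the segment infinitely often, in monotone order. Hence two consecutive crossings bound a subsegment, possibly a single point, that misses all the rays. This subsegment and the intervening piece of trajectory form a Jordan curve. The closed region inside the curve is invariant in one time direction, so it contains a zero. The ray of this zero reaches infinity and must cross the curve, which is a contradiction.

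All limit points are therefore zeros. The limit set is connected and there are finitely many zeros, so the trajectory converges. □

It remains to place the probes. Give each disk or strip $\Sigma$ an *anchor* in $B$. The anchor of $D_\sigma$ is $\mathbf x_\sigma$, that of $D_o$ is $0$, and that of $S_e$ is $\mathbf x_\sigma$ for an end $\sigma\ne o$ of $e$.

Order the sets $\Sigma$. Their pairwise intersections are disjoint compact sets, so they have disjoint open neighborhoods $O_{\Sigma\Sigma'}=O_{\Sigma'\Sigma}$ that contain no node. Put

$$\Sigma^1:=\Sigma\setminus\bigcup_{\Sigma'<\Sigma}O_{\Sigma\Sigma'},\qquad \Sigma^2:=\Sigma\setminus\bigcup_{\Sigma'>\Sigma}O_{\Sigma\Sigma'}.$$

Then $\Sigma=\Sigma^1\cup\Sigma^2$, and for fixed $j$ the compact sets $\Sigma^j$ are pairwise disjoint. By Tietze's theorem there are continuous maps $\hat p_1,\hat p_2:\mathbb C\to B$ such that $\hat p_j$ equals the anchor of $\Sigma$ on $\Sigma^j$. In particular, $\hat p_1(\zeta_\sigma)=\hat p_2(\zeta_\sigma)=\mathbf x_\sigma$ for $\sigma\neq o$.

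**Algorithm 3.7** *(Two-Probe Penalty Method)*

**Data:** Any initial state $(\zeta,\xi)$ in $Z:=\{\zeta\in\mathbb C:|\zeta|\le2\}\times\{\xi\in\mathbb R^n:\|\xi\|\le h\}$.

**Step 1:** Read the data around the probes $p_j:=\Pi_B(\hat p_j(\zeta)+\xi)$, $j=1,2$.

**Step 2:** Determine the weights from Lemma 3.5 that are needed at $\zeta$, and evaluate $W(\zeta)$.

**Step 3:** If $\zeta\in D_\sigma$ with $\sigma\ne o$ and $q(\sigma)\ne0$, let $\bar{\mathbf x}_\sigma$ be the lexicographically smallest zero of $\Phi$ in $\sigma$, and set

$$b(\zeta):=\big(1-|\zeta-\zeta_\sigma|/\eta\big)(\bar{\mathbf x}_\sigma-\mathbf x_\sigma).$$

Otherwise set $b(\zeta):=0$.

**Step 4:** Move according to $\dot\zeta=W(\zeta)$ and $\dot\xi=b(\zeta)-\xi$.

**Proof of Theorem 3.3.** The set $Z$ and the probes do not depend on the problem. If $\zeta\in\Sigma$, one of the probes is within distance $h$ of the anchor of $\Sigma$. By Lemmas 3.4–3.6, the right-hand side uses only data and derivatives within distance $5h<r$ of the probes. So Algorithm 3.7 is a method with two probes and radius $r$.

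The field is Lipschitz. Since $W=-\zeta$ on $|\zeta|=2$ and $\|b\|\le h$, the set $Z$ is forward invariant. Forward solutions of (3) are unique because $N_Z$ is monotone, so they are those of the differential equation in Step 4.

By Lemma 3.6, $\zeta(t)\to\zeta_\sigma$ for some simplex with nonzero charge. It follows that $\xi(t)\to\bar{\mathbf x}_\sigma-\mathbf x_\sigma$. Both probes therefore converge to $\bar{\mathbf x}_\sigma$, which is a solution by Lemma 3.4. This proves (a).

Suppose now that the solution is unique. By (a) and its proof $\Phi$ has a zero, and by Lemma 3.4 it has only one. Lemmas 3.5(c) and 3.6(b) show that there is a single rest point, near which

$$\dot\zeta=\zeta_\sigma-\zeta,\qquad\dot\xi=b(\zeta)-\xi.$$

Since $b$ is Lipschitz, this rest point is exponentially stable. It attracts every trajectory by (a), which proves (b). □

The result carries over to discrete time.

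**Corollary 3.8** *For every $r>0$ there is a rule assigning to each problem of Theorem 3.3 a continuous map $\mathcal A:Z\to Z$, such that $\mathcal A[z]$ depends only on the data within distance $2r$ of $p_1(z)$ and $p_2(z)$. Statements (a) and (b) of Theorem 3.3 hold for the iteration $z^{k+1}=\mathcal A[z^k]$.*

**Proof.** The speed of Algorithm 3.7 is at most $2+2h$, and its probes are uniformly continuous. Hence there is a time $t_0>0$, independent of the problem, in which the probes move by less than $r$. Let $\mathcal A$ be the time-$t_0$ map. If two problems agree within distance $2r$ of the probes at $z$, their trajectories from $z$ agree on $[0,t_0]$. Convergence and stability are inherited from the flow. □

On an enlarged state space, this iteration has both properties postulated in [6]: its iterates are bounded, and they lead to a solution from every starting point.

**Remark 3.9** Steps 2 and 3 involve exact computations inside small balls. Definition 2.1 grants the same power to the methods excluded by Theorem 2.3.

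If a sufficiently large constant $\rho$ is known, these computations can be made finite at the price of accuracy. Replace $\Phi$ by its piecewise affine interpolant, let $c$ count signed intersections with a lexicographically perturbed ray, and omit the spanning-tree step in Lemma 3.5. The field then needs $\Phi$ only at the vertices of at most two simplices. The proof of Theorem 3.3(a) shows that, from every initial state, the probes converge to a zero of the interpolant. □

## 4 Conclusions

For autonomous continuous-time methods on compact convex state spaces, global stability on general GNEPs requires local information at two points, and under Assumption 3.1 two points suffice. Higher derivatives, additional state variables and a positive definite Jaco-Hessian cannot replace the second point.

The lower bound concerns convergence that is uniform in the initial state. It does not cover merely pointwise convergence, time-dependent rules, unbounded state spaces or discrete iterations with large steps. The two-probe method uses a triangulation whose size grows exponentially with $n$, so it shows what is possible in principle and is not a numerical proposal. We do not know whether a continuous discrete-time iteration on a compact convex state space can be globally stable with one probe.
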